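# Provably more expressive temporal graph networks at optimal depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** PINT is a temporal graph network that combines message passing with counts of temporal walks. Its main guarantee is that it distinguishes strictly more events than message-passing temporal graph networks (MP-TGNs) and causal anonymous walks (CAWs). We first determine the depth that this guarantee requires. To match CAWs of length $K$, PINT needs exactly $2K-1$ layers if its positional features have more than $K$ dimensions, and exactly $2K$ layers otherwise.

We then introduce SPRINT, which is strictly more expressive than PINT at every depth and feature dimension. With no message-passing layer, it subsumes MP-TGNs and the higher-order model local HopeDGN, both at arbitrary depth. It subsumes CAWs of length $K$ with $K$ layers, which for $K\ge2$ is optimal among all features bounded by the two-dimensional Weisfeiler–Leman test. With two layers, it separates events that PINT and global HopeDGN both confuse at every depth. On $n$ nodes, its features take $O(n^2)$ space and $O(n\log^2 n)$ amortized time per event. All guarantees allow arbitrarily many simultaneous events.

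## 1 Introduction

Temporal graph networks predict interactions from a stream of timestamped events. Two standard designs are MP-TGNs [2], which combine node memory with message passing, and CAWs [3], which encode anonymized walks that run backwards in time. Souza, Mesquita, Kaski and Garg [1] showed that neither design subsumes the other. They proposed PINT, and their main result [1, Proposition 9] states that it distinguishes strictly more events than both.

Later models strengthen message passing in other ways. RTRGN [5] exceeds the version of PINT without positional features. HopeDGN [4] embeds pairs of nodes, and its global variant matches a temporal two-dimensional Weisfeiler–Leman (2-WL) test. As we shall see, neither subsumes PINT. This leaves two questions. How deep must PINT be for its guarantee to hold? Is there a strictly stronger model of about the same cost?

We answer the first question exactly. The required depth is about twice what the proof in [1] suggests, because later events can cancel the information that walk counts carry. For the second, we replace the counts by a stable coloring of node pairs. New events can only split its classes, so it can be maintained cheaply over a whole stream. Table 1 compares the resulting model with PINT.

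| | PINT with $d$-dimensional features | SPRINT |
|---|---|---|
| Layers to match CAWs of length $K\ge2$ | exactly $2K-1$ if $d>K$, otherwise $2K$ | exactly $K$ |
| Layers to match MP-TGNs of depth $L$ | at most $L$ | $0$ |
| Feature update per event | $O(dn)$ | $O(n\log^2 n)$ amortized |
| Feature storage | $O(dn^2)$ | $O(n^2)$ |

*Table 1: Summary for streams on $n$ nodes, each of which takes part in some event.*

**Contributions.**

- We find the exact depth at which PINT subsumes CAWs, for every walk length and feature dimension (Proposition 1).
- We give a model that strictly subsumes PINT at equal depth and goes beyond PINT and HopeDGN combined (Proposition 2). We show that its depth is optimal (Proposition 3).
- We maintain its features deterministically and online, within a polylogarithmic factor of the update bound for PINT (Proposition 4).

## 2 Preliminaries

**Temporal graphs.** The node set $V$ has $n\ge2$ elements, and node $a$ has a feature $x_a$. An event $(a,b,\tau)$ is an undirected interaction between distinct nodes at time $\tau$, with a feature $e_{ab}(\tau)$. A pair has at most one event per timestamp. We fix a query time $t$ and consider the finitely many events before $t$.

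The *history* $H(a,b)$ is the set of all $(\tau,e_{ab}(\tau))$ for events between $a$ and $b$. We write $N(a)=\{b:H(a,b)\neq\emptyset\}$ and $N[a]=N(a)\cup\{a\}$. A walk $(w_0,\tau_1,w_1,\dots,\tau_\ell,w_\ell)$ has length $\ell$, and it is *monotone* if $\tau_1>\dots>\tau_\ell$.

**MP-TGNs.** Each node has a memory state $s_a$, initially $x_a$. When $a$ takes part in events, its state is updated from its old state, the time since its last update, and the multiset of (partner state, event feature) pairs. Starting from $h_a^{(0)}=s_a$, each layer computes
$$h_a^{(\ell)}=F_\ell\Big(h_a^{(\ell-1)},\ \{\!\!\{(h_b^{(\ell-1)},\,t-\tau,\,e): b\in N(a),\ (\tau,e)\in H(a,b)\}\!\!\}\Big).$$
With $L$ layers, the embedding of a query event $(u,v,t)$ is a function of $(h_u^{(L)},h_v^{(L)})$. We abbreviate this event to $(u,v)$.

**Relative features and PINT.** A *relative feature* assigns a value $\rho(z,w)$ to each ordered pair of nodes. The class $\mathrm{Net}_L[\rho]$ consists of the $L$-layer networks above, started for the query $(u,v)$ from
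$$h_w^{(0)}=(s_w,\rho(u,w),\rho(v,w)).$$
Let $r_k(z,w)$ count the monotone walks of length $k$ from $z$ to $w$. In particular, $r_0(z,w)=[z=w]$. Then $\mathrm{PINT}_{L,d}=\mathrm{Net}_L[(r_k)_{0\le k<d}]$. We allow $d=\infty$.

The *temporal computation tree* (TCT) of $a$ has root $a$. Each copy of a node $w$ has one child for every event of $w$, joined to it by an edge labeled with that event's time and feature. The *annotated* TCT also labels each copy of $w$ with $h_w^{(0)}$. We use the following result [1, Lemma 1 and Proposition 2].

> Isomorphic annotated TCTs of depth $L$ give equal embeddings after $L$ layers. With injective layers, non-isomorphic ones give different embeddings.

**CAWs.** Following [1, Appendix A], let $S_z$ contain the monotone walks from $z$ that have length $K$, or are shorter and cannot be extended. For $0\le\ell\le K$, let $g_\ell(z,w)$ count the walks in $S_z$ with $w_\ell=w$, and put $g=(g_0,\dots,g_K)$. For the query $(u,v)$, a walk is *anonymized* by replacing each node $w$ with the unordered pair $\{\!\!\{g(u,w),g(v,w)\}\!\!\}$. Its timestamps are kept. A network in $\mathrm{CAW}_K$ computes a function of the multiset of anonymized walks of $S_u\cup S_v$.

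**HopeDGN.** This model [4] starts from $h^{(0)}(a,b)=(x_a,x_b)$. It computes $h^{(\ell)}(a,b)$ from $h^{(\ell-1)}(a,b)$ and the multiset of tuples
$$\big(h^{(\ell-1)}(a,w),\ h^{(\ell-1)}(b,w),\ H(a,w),\ H(b,w)\big).$$
Here $w$ ranges over $N(a)\cup N(b)$ in the *local* variant and over $V$ in the *global* variant.

**Comparing models.** As in [1], we use all neighbors and all walks, and we allow injective choices of the learnable functions. A class *separates* two synchronous events of a temporal graph if one of its members embeds them differently. We write $\mathcal A\succeq\mathcal B$ if, on every temporal graph, $\mathcal A$ separates every pair that $\mathcal B$ separates. We write $\mathcal A\succ\mathcal B$ if in addition $\mathcal B\not\succeq\mathcal A$.

## 3 The representational power and limits of PINT

PINT counts the walks that end at a node, whereas CAW counts those that pass through it. The second count depends on when each walk arrives, since the arrival time determines how it can continue. PINT has to recover these times by message passing, and our first result gives the exact cost. All proofs are in Appendix A.

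**Proposition 1 (Exact depth of PINT).** *Let $K\ge1$, $L\ge0$ and $1\le d\le\infty$. Then $\mathrm{PINT}_{L,d}\succeq\mathrm{CAW}_K$ if and only if*
$$L\ \ge\ \begin{cases}2K-1&\text{if } d>K,\\ 2K&\text{if } d\le K.\end{cases}$$
*The lower bounds hold on featureless graphs in which no node has two simultaneous events.*

For $d=1$, the features only mark the endpoints of the query. So for matching CAWs, all the remaining walk counts together save exactly one layer.

The lower bound uses an *echo*. We take two copies of each node of a cycle and connect them through a sequence of timed matchings. We then repeat the sequence in reverse, exchanging parallel and crossed connections. Afterwards, the walk counts from any other position of the cycle agree on the two copies of a node, although the arrival times still differ.

**Relation to the original proof.** Proposition 9 of [1] specifies no depth, and Proposition 1 confirms its claim that a deep enough PINT subsumes CAW. The proof in [1], however, treats a TCT isomorphism as if it mapped the copies of a graph node at a given level onto the copies of a single node. If this were valid, $K$ layers would suffice. By Proposition 1, they do not suffice for any $K\ge2$.

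## 4 Stable-pair injective temporal graph net

We now replace walk counts by features from which new events cannot erase information.

**Stable pair features.** Put $E=\{(a,b):b\in N[a]\}$. The following is a temporal form of the localized folklore WL tests of Zhang et al. [7].

**Definition 1.** A coloring $c$ of $V^2$ is *stable* if $c(a,b)$ determines each of the following:

- (S1) the tuple $(x_a,x_b,[a=b],H(a,b))$;
- (S2) the color $c(b,a)$;
- (S3) the multiset $\{\!\!\{(c(a,w),c(w,b)):(a,w)\in E\}\!\!\}$.

Start from the coloring (S1) and repeatedly refine it by (S2) and (S3). By induction, every stable coloring refines every iterate. The process therefore ends in the coarsest stable coloring, which we denote by $c_t$.

Taking $E=V^2$ instead gives the *dense* coloring $c_t^*$, which is the stable coloring of temporal folklore 2-WL. It refines $c_t$, since $c_t^*(a,w)$ reveals whether $w\in N[a]$.

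**Edge embeddings.** We define
$$\mathrm{SPRINT}_L=\mathrm{Net}_L[c_t],\qquad \mathrm{SPRINT}^*_L=\mathrm{Net}_L[c^*_t].$$
Colors are represented by the integer names of Proposition 4, which do not depend on node identities. Memory and message passing are the same as in PINT.

**Proposition 2 (Expressiveness of SPRINT: link prediction).** *For all $L\ge0$, $K\ge1$ and $1\le d\le\infty$:*

1. $\mathrm{SPRINT}_L\succ\mathrm{PINT}_{L,d}$ *and* $\mathrm{SPRINT}_K\succ\mathrm{CAW}_K$.
2. $\mathrm{SPRINT}_0$ *is strictly more powerful than MP-TGNs of arbitrary depth, and at least as powerful as local HopeDGN of arbitrary depth. The dense variant* $\mathrm{SPRINT}^*_0$ *is at least as powerful as global HopeDGN of arbitrary depth.*
3. *There are two events that* $\mathrm{SPRINT}_2$ *separates and that no PINT, CAW, MP-TGN, local HopeDGN or global HopeDGN separates, whatever its depth, feature dimension or walk length.*

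**Can fewer layers suffice?** Call a relative feature *2-WL-bounded* if, on every temporal graph, it is constant on the classes of $c_t^*$. Both $c_t$ and $c_t^*$ have this property. By Lemma A1, so do the counts of PINT and CAW, the exact time-decayed walk matrices underlying TPNet [6], and all HopeDGN embeddings.

**Proposition 3 (Optimal depth).** *For every $K\ge2$ there are two events that both $\mathrm{CAW}_K$ and $\mathrm{PINT}_{K,K+1}$ separate, but that $\mathrm{Net}_{K-1}[\rho]$ does not separate for any 2-WL-bounded $\rho$.*

Thus neither depth in Proposition 2(1) can be lowered in general, even with dense features. The case $K=2$ also shows that global HopeDGN subsumes neither CAW nor PINT.

**Implementation and computational cost.** Suppose the stream has $m$ events on $m_0$ distinct pairs. A single round of (S3), at a single query time, inspects up to $n(n+2m_0)$ triples. Up to logarithmic factors, this much work suffices for all rounds at all query times. We work on a word RAM, assume that $V$ is given in advance, and assume that features can be compared under a fixed total order in constant time.

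**Proposition 4 (Online maintenance).** *A deterministic online algorithm maintains an $n\times n$ table of integer names for $c_t$, using $O(n^2)$ words and total time*
$$O\big(m\log n+n(n+m_0)\log^2n\big).$$
*Relabeling the nodes permutes the table without changing the names. The same holds for $c_t^*$, with total time $O(m\log n+n^3\log^2n)$.*

If every node takes part in an event, then $n\le2m_0\le2m$, and the amortized cost is $O(n\log^2n)$ per event. The update rule of PINT costs $O(dn)$ per event in the worst case. Repeated interactions enter our bound only through the term $m\log n$. At query time, each feature is one table lookup, so SPRINT runs the same message passing as PINT on the same trees.

## 5 Conclusion

We determined the depth at which PINT subsumes CAWs, and gave a strictly stronger model that does so at the optimal depth. Its features contain all that MP-TGNs and local HopeDGN can compute at any depth, yet they cost about as much to maintain as walk counts.

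These results concern distinguishing power and running time. The update bound is amortized, and the color names are categorical and depend on the stream. We report no experiments and make no claim about generalization.

## Appendix A: Proofs

In all constructions, node and event features are constant, and the query time follows the last event.

### A.1 Further definitions and lemmata

**Walk counts.** For any sequence $\boldsymbol\tau$ of timestamps, let $\nu_{\boldsymbol\tau}(a,b)$ count the walks from $a$ to $b$ with exactly these timestamps. For $\ell\ge1$, let $\mu_\ell(z,w,\tau)$ count the monotone walks of length $\ell$ from $z$ to $w$ whose last timestamp is $\tau$. Define
$$\omega_0(w,\tau)=1,\qquad \omega_j(w,\tau)=\max\Big\{1,\sum_{\text{events }(w,y,\tau'),\ \tau'<\tau}\omega_{j-1}(y,\tau')\Big\}.$$
A monotone walk of length $\ell$ from $z$ that reaches $w$ at time $\tau$ is a prefix of exactly $\omega_{K-\ell}(w,\tau)$ members of $S_z$. Hence
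$$g_0(z,w)=[z=w]\,\omega_K(z,t),\qquad g_\ell(z,w)=\sum_\tau\mu_\ell(z,w,\tau)\,\omega_{K-\ell}(w,\tau)\quad(1\le\ell\le K).\tag{1}$$
In particular, $g_K=r_K$.

Reversing the walks gives a second description. In the TCT of $w$, the number $\mu_\ell(z,w,\tau)$ counts the downward paths of length $\ell$ from the root to a copy of $z$ whose timestamps start at $\tau$ and increase.

**Visible functions.** Call a function on $V^2$ *visible* if it is constant on the classes of $c_t$. Call a function $f$ on $V$ visible if $(a,b)\mapsto f(a)$ is visible. By (S2), the map $(a,b)\mapsto f(b)$ is then visible too.

**Lemma A1.** *The following are visible: all MP-TGN memory states and embeddings, all $\nu_{\boldsymbol\tau}$, $r_k$ and $g_\ell$, and all local HopeDGN embeddings. If $f$ is visible on $V^2$, then so is $a\mapsto f(a,a)$. Global HopeDGN embeddings are constant on the classes of $c_t^*$.*

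*Proof.* The data in (S1) are visible. So are transposes of visible functions and pointwise combinations of them. If $f$ and $f'$ are visible, then by (S3) so is
$$(a,b)\mapsto\{\!\!\{([a=w],\,H(a,w),\,f(a,w),\,f'(w,b)):w\in N[a]\}\!\!\}.\tag{2}$$
The entry with $w=a$ gives $f(a,a)$.

For a visible node function $h$, take $f'(w,b)=h(w)$. This shows that every function of $h(a)$ and $\{\!\!\{(H(a,w),h(w)):w\in N(a)\}\!\!\}$ is visible. A memory update, a message-passing layer and the recursion for $\omega_j(\cdot,\cdot)$ all have this form, so induction covers them.

The empty sequence has $\nu(a,b)=[a=b]$, and
$$\nu_{(\tau_1,\dots,\tau_\ell)}(a,b)=\sum_{\text{events }(a,w,\tau_1)}\nu_{(\tau_2,\dots,\tau_\ell)}(w,b).$$
By (2), every $\nu_{\boldsymbol\tau}$ is visible. Summing over sequences gives $r_k$ and $\mu_\ell$, and (1) gives $g_\ell$.

For local HopeDGN, suppose $h^{(\ell-1)}$ is visible. By (2), the multiset of its tuples over $w\in N(a)$ is visible. Transposition gives the multiset over $w\in N(b)$. Remove from the latter the tuples with $H(a,w)\ne\emptyset$ and add the former. The result is the multiset over $N(a)\cup N(b)$, so $h^{(\ell)}$ is visible. For global HopeDGN, use the dense form of (2), in which $w$ ranges over $V$. ∎

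**Marked trees.** For a query $(u,v)$, the *marked* TCT labels each copy of $w$ only with $(x_w,[w=u],[w=v])$.

**Lemma A2.** *Suppose that, at every depth, the marked TCTs of $u$ and $v$ for the query $(u,v)$ are isomorphic to those of $u'$ and $v'$, respectively, for $(u',v')$. Then no PINT, CAW or MP-TGN separates the two events.*

*Proof.* The subtree below a copy of $w$ is the marked TCT of $w$. If it is deep enough, it determines $s_w$, by induction over the timestamps. It also determines $\omega_j(w,\cdot)$ and $\mu_\ell(z,w,\cdot)$ for both query endpoints $z$. It therefore determines all $r_k(z,w)$ and $g_\ell(z,w)$. So isomorphisms of deep enough marked trees preserve these values down to any prescribed depth, and the inputs to all three models agree. ∎

**Crowns.** A *crown* on a node $a$ consists of six new *satellite* nodes, each interacting with $a$. Among themselves the satellites form either a hexagon or two triangles. All crown events share one timestamp $\tau_0$, which no other event uses.

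**Lemma A3.** *If neither query endpoint is a satellite, then changing the types of crowns changes no marked TCT. The type of the crown on a node is visible.*

*Proof.* For either type, a satellite of $a$ is adjacent to $a$ and to two satellites of $a$. The first claim follows by induction on the depth, with all satellites of $a$ having the same tree.

For the second claim, sum $\nu_{(\tau_0,\tau_0,\tau_0)}(w,w)$ over the events $(a,w,\tau_0)$. By Lemma A1 and (2), this is a visible function of $a$. It equals $24$ for a hexagon and $36$ for two triangles. ∎

**Parity graphs.** We adapt the construction of Cai, Fürer and Immerman [11]. Fix $K\ge2$. Let $F$ be the subdivision of the complete graph on $y_1,\dots,y_4$ with these *branch paths*:

- $y_1y_2$, $y_1y_3$ and $y_2y_3$ have length $1$;
- $y_3y_4$ has length $K-1$;
- $y_1y_4$ and $y_2y_4$ have length $K$.

Each of $y_1,y_2$ is at distance $K$ from $y_4$ and has exactly two shortest paths to it, the direct one and the one through $y_3$. Give the edges of $F$ distinct timestamps that decrease along these four paths. This can be done by ordering the edges by their distance from $y_4$.

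For $0\le i\le4$, the graph $G_i$ has nodes $(y,\alpha)$, where $y$ is a vertex of $F$ and $\alpha$ assigns a bit to each edge at $y$. The sum of the bits must be odd if $i\geq1$ and $y=y_i$, and even otherwise. We say that $(y,\alpha)$ lies *over* $y$. For each edge $f=yy'$ of $F$, the nodes $(y,\alpha)$ and $(y',\alpha')$ interact at the time of $f$ exactly when $\alpha(f)=\alpha'(f)$.

The graph $\tilde G_i$ is defined in the same way, except that all eight bit vectors are present over $y_4$ and each carries a crown. The crown is a hexagon if the vector occurs in $G_i$, and two triangles otherwise. The satellites count as lying over $y_4$.

Both families have the following properties. The isomorphisms below always preserve the vertex of $F$ over which a node lies.

- (P1) For $i\ge1$, deleting the nodes over $y_i$ from $G_0$ and from $G_i$ leaves the same graph.
- (P2) For distinct $i,j\ge1$, there is an isomorphism $\psi_{ji}:G_j\to G_i$ that fixes every node not over the branch path $y_iy_j$.

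For (P2), flip all bits that belong to edges of this branch path, and move each crown with its node. The parity changes exactly at the two ends of the path.

Put $u=(y_1,\mathbf0)$ and $v=(y_2,\mathbf0)$. For a node $a$ of $G_0$ not over $y_4$, let $a^\circ$ be its copy in $G_4$. We use the same notation for $\tilde G_0$ and $\tilde G_4$.

**Lemma A4.** *In each of the disjoint unions $G_0\sqcup G_4$ and $\tilde G_0\sqcup\tilde G_4$, we have $c_t^*(a,b)=c_t^*(a^\circ,b^\circ)$ for all nodes $a,b$ of the first graph that are not over $y_4$.*

*Proof.* We use only (P1) and (P2). For $a,b$ in $G_0$ and $a',b'$ in $G_4$, write $(a,b)\approx(a',b')$ if there is an $i\ge1$ such that neither $a$ nor $b$ is over $y_i$ and some isomorphism $\varphi:G_i\to G_4$ sends $a,b$ to $a',b'$. Write $a\approx a'$ for $(a,a)\approx(a',a')$. Note that $(a,b)\approx(a',b')$ implies $a\approx a'$ and $b\approx b'$.

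**Step 1:** If $(a,b)\approx(a',b')$, there is a bijection $w\mapsto w'$ from the nodes of $G_0$ to those of $G_4$ with $(a,w)\approx(a',w')$ and $(w,b)\approx(w',b')$.

Take $i$ and $\varphi$ as above. For $w$ not over $y_i$, put $w'=\varphi(w)$. The three branch paths at $y_i$ share only $y_i$. So one of them, say $y_iy_j$, has neither $a$ nor $b$ over it. A node $w$ of $G_0$ over $y_i$ is also a node of $G_j$, and we put $w'=\varphi(\psi_{ji}(w))$. The map $\psi_{ji}$ fixes $a$ and $b$, and none of $a,b,w$ is over $y_j$. Thus $j$ and $\varphi\circ\psi_{ji}$ witness both relations. The map $w\mapsto w'$ is bijective over each vertex of $F$.

**Step 2:** Related pairs have equal colors in the union.

Extend $\approx$ by relating $(a,b')$ to $(a',b)$ whenever $a\approx a'$ and $b\approx b'$, and then take the symmetric closure. Related pairs have the same (S1) data and have related transposes.

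For two related pairs, we define a permutation of the nodes of the union that exchanges the two graphs.

- For $(a,b)$ and $(a',b')$, use the bijection of Step 1 on $G_0$ and its inverse on $G_4$.
- For $(a,b')$ and $(a',b)$, use on $G_0$ the bijection for $a\approx a'$, and on $G_4$ the inverse of the bijection for $b\approx b'$.

In either case, the permutation matches the terms of the two dense multisets (S3) so that corresponding pairs are related. By induction, related pairs have equal colors in every round of refinement.

Finally, $(a,b)\approx(a^\circ,b^\circ)$ holds with $i=4$ and $\varphi$ the identity. ∎

In any one of $G_0,G_4,\tilde G_0,\tilde G_4$, call a walk from $u$ or $v$ *special* if it meets three conditions:

- it has the timestamps of the shortest path from $y_1$ through $y_3$ to $y_4$;
- its node $w_1$ is adjacent to both $u$ and $v$;
- $r_K(u,w_K)+r_K(v,w_K)=4$.

**Lemma A5.** *A special walk exists if and only if $(y_4,\mathbf0)$ is a node, and every special walk ends there.*

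*Proof.* For a node $(y_4,\beta)$, let $\beta_i$ be its bit on the branch path from $y_i$. A node over an interior vertex of a branch path has two equal bits. So a walk that follows a branch path preserves the bit.

A walk of length $K$ from $u$ to $(y_4,\beta)$ lies over one of the two shortest paths. Over the direct path there is one such walk if $\beta_1=0$, and none otherwise. Over the other path there is exactly one. Indeed, the neighbors of $u$ over $y_3$ have bits $(0,0,0)$ and $(0,1,1)$ towards $y_1,y_2,y_4$, and exactly one of them has last bit $\beta_3$.

Thus $r_K(u,(y_4,\beta))=1+[\beta_1=0]$, and likewise $r_K(v,(y_4,\beta))=1+[\beta_2=0]$. Given the first condition, the second says that $w_1=(y_3,\mathbf0)$, which forces $\beta_3=0$. The third says that $\beta_1=\beta_2=0$. Conversely, if $(y_4,\mathbf0)$ is a node, then the walk through the all-zero nodes is special. ∎

### A.2 Proof of Proposition 1: Exact depth of PINT

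**Statement 1:** The stated depths suffice.

We show that the two annotated TCTs determine the multiset of anonymized walks. Since $L\ge K$, they determine which downward paths belong to $S_u$ and $S_v$. In particular, they determine $|S_u|$ and $|S_v|$.

It remains to find $g(z,w)$ for $z\in\{u,v\}$ at each copy of a node $w$ at depth at most $K$. At least $L-K\ge K-1$ levels lie below this copy, and the feature $r_0$ identifies the copies of $z$.

- We have $g_0(z,w)=r_0(z,w)\,|S_z|$.
- For $1\le\ell\le K-1$, the first $\ell$ levels below the copy determine $\mu_\ell(z,w,\cdot)$. The first $K-\ell$ levels determine $\omega_{K-\ell}(w,\cdot)$. Equation (1) gives $g_\ell(z,w)$.
- If $d>K$, then $g_K=r_K$ is part of the annotation. If $d\le K$, then $L-K\ge K$, and the subtree determines $\mu_K(z,w,\cdot)$ and hence $g_K(z,w)$.

**Statement 2:** Smaller depths do not suffice.

Let $M_0$ and $M_1$ be the adjacency matrices of the perfect matchings $\{2i,2i+1\}$ and $\{2i+1,2i+2\}$ of the cycle $\mathbb Z_{6K}$. Subscripts of $M$ are read modulo $2$. A *word* is a sequence $B=(B_1,\dots,B_T)$ with $B_s=\eta_sM_{i_s}$ and $\eta_s\in\{+1,-1\}$.

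The temporal graph of $B$ has two nodes $x^+,x^-$ over each $x\in\mathbb Z_{6K}$. At time $T+1-s$, the node $x^\varepsilon$ interacts with $y^{\varepsilon\eta_s}$, where $y$ is the partner of $x$ in $M_{i_s}$. Every node has exactly one event per timestamp. So the monotone walks from a given node correspond to the subsets of $\{1,\dots,T\}$, read in increasing order. The map $\sigma$ that exchanges all signs is an automorphism.

For an indeterminate $\zeta$, put $\Pi_B=(I+\zeta B_1)\cdots(I+\zeta B_T)$. Expanding the product gives
$$r_k(x^+,y^+)-r_k(x^+,y^-)=[\zeta^k]\,(\Pi_B)_{xy}.\tag{3}$$
Let $j\in\{K-1,K\}$ and $D=K+j$. We compare the events $(0^+,D^+)$ and $(0^+,D^-)$.

**Step 1:** If $[\zeta^k]\Pi_B$ is diagonal for all $k<d$, and $L<D$, then $\mathrm{PINT}_{L,d}$ does not separate the two events.

By (3) and the symmetry $\sigma$, the number $r_k(x^\varepsilon,y^\eta)$ is independent of both signs whenever $x\ne y$ and $k<d$. The depth-$L$ TCT of $0^+$ contains no node over $D$. It therefore has the same annotation for both queries.

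The automorphism $\sigma$ preserves memory states. It carries the annotated TCT of $D^-$ for the query $(0^+,D^-)$ to that of $D^+$ for $(0^-,D^+)$. This tree contains no node over $0$, so its annotation is the same as for $(0^+,D^+)$.

**Step 2:** $\mathrm{CAW}_K$ separates the two events if

- (a) some monotone walk from $D^+$ passes successively over $D,D-1,\dots,j$, and
- (b) $g_j(0^+,j^+)\ne g_j(0^+,j^-)$.

The walk in (a) has length $K$. Let $\eta$ be the product of the signs of its letters. For the query $(0^+,D^\varepsilon)$, exactly two walks carry its timestamps, one from each endpoint. Let $\Phi_\varepsilon$ be the sum of $g_j(0^+,w)+g_j(D^\varepsilon,w)$ over their two last nodes $w$. This number is a function of the multiset of anonymized walks.

The two last nodes are $j^{\varepsilon\eta}$ and some $y^\eta$, where $y$ does not depend on $\varepsilon$. Using $\sigma$, we get
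$$\Phi_\varepsilon=g_j(0^+,j^{\varepsilon\eta})+g_j(D^+,j^\eta)+g_j(0^+,y^\eta)+g_j(D^\varepsilon,y^\eta).$$
The two middle terms do not depend on $\varepsilon$. For the last term there are two cases.

- If $j=K$, then $D$ is even, and rotation by $D$ preserves both matchings. So $y=-K$, which is at distance $3K$ from $D$. The last term is zero.
- If $j=K-1$, then $D$ is odd, and the reflection $x\mapsto D-x$ preserves both matchings. So $y=K$, and the last term is $g_j(0^\varepsilon,j^\eta)=g_j(0^+,j^{\varepsilon\eta})$.

In both cases (b) gives $\Phi_+\ne\Phi_-$. The two multisets have the same size, so mean pooling is enough to separate them.

**Step 3:** For every $d$, depth $2K-2$ is insufficient.

Define the *echo* of $B$ to be $\bar B=(-B_T,\dots,-B_1)$. Since $B_s^2=I$,
$$\Pi_B\,\Pi_{\bar B}=(1-\zeta^2)^T I.\tag{4}$$
Let $R_k=(M_0,M_1,\dots,M_{k-1})$ be the alternating word of length $k$. Take the concatenation $B=R_K\bar R_K$, and let $j=K-1$. By (4), Step 1 applies for every $d$ and every $L\le2K-2$. The first $K$ letters give the walk in (a).

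For $K=1$, condition (b) holds because $g_0(0^+,0^+)>0=g_0(0^+,0^-)$. Now let $K\ge2$. Let $p_s$ be the coefficient of $\zeta^{K-1}$ in the $(0,K-1)$ entry of the product of the first $s$ factors of $\Pi_B$. It is the signed number of subsequences of the first $s$ letters that spell $R_{K-1}$ up to signs.

Clearly $p_s=0$ for $s<K-1$, and $p_{K-1}=1$. Also $p_K=1$, since the only way to obtain $R_{K-1}$ from $R_K$ is to delete the last letter. The product of the first $K+i$ factors is $(1-\zeta^2)^i$ times the product of the first $K-i$. The entry in question is divisible by $\zeta^{K-1}$, so $p_{K+i}=p_{K-i}$. Thus $p_s=1$ for $K-1\le s\le K+1$, and $p_s=0$ otherwise.

The signed number of these walks with last letter at position $s$ is $p_s-p_{s-1}$. Each is a prefix of $\max\{1,2K-s\}$ members of $S_{0^+}$. Only $s=K-1$ and $s=K+2$ contribute, so
$$g_j(0^+,j^+)-g_j(0^+,j^-)=(K+1)-\max\{1,K-2\}>0.$$
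This proves (b).

**Step 4:** For $d\le K$, depth $2K-1$ is insufficient.

Define words by $C_1=(M_0)$ and $C_{k+1}=C_k\,(M_k)\,\bar C_k\,(-M_k)$. Put $X=\Pi_{C_k}$ and $Y=I+\zeta M_k$. Both are invertible as formal power series. By (4), $\Pi_{C_{k+1}}$ is a power of $1-\zeta^2$ times
$$XYX^{-1}Y^{-1}=I+(XY-YX)X^{-1}Y^{-1}.$$
By induction, $\Pi_{C_k}$ is a power of $1-\zeta^2$ times $I+\zeta^k\Lambda_k+O(\zeta^{k+1})$, where
$$\Lambda_1=M_0,\qquad \Lambda_{k+1}=\Lambda_kM_k-M_k\Lambda_k.$$

Expand $\Lambda_k$ formally into products of $k$ letters. Let $\xi_k$ and $\chi_k$ be the coefficients of the alternating products that start with $M_0$ and $M_1$, respectively. Then $(\xi_1,\chi_1)=(1,0)$ and
$$(\xi_{k+1},\chi_{k+1})=\begin{cases}(\xi_k,\,-\xi_k)&k\text{ odd},\\(\xi_k-\chi_k,\,0)&k\text{ even}.\end{cases}$$
So $\xi_k=2^{\lfloor(k-1)/2\rfloor}$. The only product of $K$ letters that takes $0$ to $K$ is the alternating one starting with $M_0$. Hence $(\Lambda_K)_{0,K}=\xi_K\ne0$.

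Take $B=C_KR_{K+1}\bar R_{K+1}$ and $j=K$. By (4), $\Pi_B$ is a power of $1-\zeta^2$ times $I+\zeta^K\Lambda_K+O(\zeta^{K+1})$. So Step 1 applies for $d\le K$ and $L\le2K-1$. The last $K$ letters of $R_{K+1}$ give the walk in (a). Since $g_K=r_K$, equation (3) shows that the two sides of (b) differ by $\xi_K$. ∎

### A.3 Proof of Proposition 2: Expressiveness of SPRINT

**Statement 1:** All the claimed relations hold with $\succeq$.

By Lemma A1, the color $c_t(z,w)$ determines every $r_k(z,w)$ and the vector $g(z,w)$. So the annotated TCTs of $\mathrm{SPRINT}_L$ determine those of $\mathrm{PINT}_{L,d}$ with the same memory.

The walks of $S_u\cup S_v$ can be read off the depth-$K$ TCTs, and the annotations determine their anonymizations. This gives $\mathrm{SPRINT}_K\succeq\mathrm{CAW}_K$.

With no layers, SPRINT has access to $c_t(u,v)$. By Lemma A1, this color determines the embedding of $(u,v)$ in every MP-TGN and every local HopeDGN. Likewise, $c_t^*(u,v)$ determines its embedding in every global HopeDGN.

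**Statement 2:** The relations with PINT, CAW and MP-TGNs are strict.

Take two disjoint edges $ab$ and $a'b'$ with the same timestamp. Put a hexagonal crown on $a$ and a crown of two triangles on $a'$. By Lemmas A2 and A3, no PINT, CAW or MP-TGN separates $(a,b)$ from $(a',b')$. By Lemma A3, $c_t(a,b)\ne c_t(a',b')$. So SPRINT separates these events at every depth, including zero.

**Statement 3:** Two layers separate events that all the other models confuse.

Take $K=2$ and consider the events $(u,v)$ and $(u^\circ,v^\circ)$ in $\tilde G_0\sqcup\tilde G_4$. The two graphs differ only in the types of their crowns. By Lemmas A2 and A3, no PINT, CAW or MP-TGN separates the events. By Lemmas A1 and A4, neither variant of HopeDGN does.

The annotations of SPRINT determine $r_1$, $r_2$ and the crown types. So the annotated depth-two TCT of the first endpoint determines whether some special walk ends at a node with a hexagonal crown. By Lemma A5, this happens in $\tilde G_0$ and not in $\tilde G_4$. ∎

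### A.4 Proof of Proposition 3: Optimal depth

Consider $(u,v)$ and $(u^\circ,v^\circ)$ in $G_0\sqcup G_4$. By Lemma A5, only the first event has a special walk.

Whether a walk is special can be read from its anonymization. Indeed, the conditions are symmetric in $u$ and $v$, we have $g_K=r_K$, and $g_1(z,w)>0$ holds exactly when $w\in N(z)$. So $\mathrm{CAW}_K$ separates the events. The same conditions can be read from $r_1$ and $r_K$ in a TCT of depth $K$, so $\mathrm{PINT}_{K,K+1}$ separates them too.

The depth-$(K-1)$ TCTs of the four endpoints contain no node over $y_4$. By (P1), the map $w\mapsto w^\circ$ induces isomorphisms between the corresponding trees. By Lemma A4, it preserves $c_t^*(u,w)$ and $c_t^*(v,w)$. It therefore preserves the values of any 2-WL-bounded $\rho$, and by Lemma A1 it preserves memory states. So $\mathrm{Net}_{K-1}[\rho]$ embeds the two events identically. ∎

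### A.5 Proof of Proposition 4: Online maintenance

We use Hopcroft's rule of skipping a largest part [8], adapted to a set $E$ that grows with the stream. Subsets of $V^2$ are identified with their $0/1$ matrices.

**The algorithm.** We store a partition of $V^2$ as a table of names, together with a doubly linked list and a size for each class. We also store adjacency lists for $E$ and a first-in first-out queue $Q$ of classes. Every class will be either contained in $E$ or disjoint from it. We call those contained in $E$ *link classes*.

The operation $\mathrm{Split}(f)$ receives a function on $V^2$ as a list of its non-null entries, where zero counts as null for a matrix. It sorts the list by class name and value, and then handles the affected classes in order of name. A class $C$ is divided into the nonempty level sets of $f$, ordered by value with the null value first. The first part keeps the name of $C$, and the others receive the next unused names. The queue is updated as follows.

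- If $C$ was in $Q$, then all its parts are made members of $Q$.
- Otherwise, all parts except the first one of maximum size are appended to $Q$.

Pairs with null value are never moved. So a list of $k$ entries takes time $O(k\log n)$.

The operation $\mathrm{Process}$ removes the first class $S$ from $Q$. With $S$, $A$ and $B$ denoting classes as they stand at that moment, it calls:

1. $\mathrm{Split}(S^\top)$;
2. $\mathrm{Split}(AS)$ for each link class $A$ with $AS\ne0$, in order of name;
3. if $S$ is a link class, $\mathrm{Split}(SB)$ for each class $B$ with $SB\neq0$, in order of name.

Initially, $E$ is the diagonal. We partition $V^2$ by $(x_a,x_b,[a=b])$, name the classes in sorted order, enqueue all of them, and process until $Q$ is empty.

When the events of a timestamp $\tau$ arrive, we split by the function that is $e_{ab}(\tau)$ on the interacting pairs and null elsewhere. The pairs that interact for the first time now form whole classes. We add these pairs to $E$ and enqueue their classes in order of name, unless they are already in $Q$. We then process until $Q$ is empty.

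Every choice that affects a name depends only on earlier names, class sizes and function values. The names are therefore equivariant under relabeling of the nodes.

**Statement 1:** Once all events before $t$ have been handled, the partition is that of $c_t$.

Let $W$ be the linear span of the current classes, and let $W_E$ be the span of the link classes. Let $U$ be the span of all sets removed from $Q$ so far. Let $U_E$ be the span of those that were link classes when removed. The partition only gets finer and $E$ only grows, so $U\subseteq W$ and $U_E\subseteq W_E$. We claim that, between calls of Process,
$$W=U+\operatorname{span}Q,\qquad W_E=U_E+\operatorname{span}\{\text{link classes in }Q\},\tag{5}$$
$$U^\top\subseteq W,\qquad U_E\,U\subseteq W.\tag{6}$$

These hold at the start. Removing a class from $Q$ preserves (5), since the class joins $U$, and also $U_E$ if it is a link class. When a class $C$ splits, the right-hand sides of (5) do not shrink. The first contains $C$ and all but at most one of its parts, and hence contains every part. The same applies to the second if $C$ is a link class. Classes that newly enter $E$ are enqueued. This proves (5).

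When $S$ is processed, the new matrices required by (6) are linear combinations of $S^\top$ and the products $AS$ and $SB$ used in that call. All of these lie in $W$ after the splits. This proves (6).

When $Q$ is empty, (5) and (6) give $W^\top\subseteq W$ and $W_EW\subseteq W$. The entry $(AB)_{ab}$ counts the nodes $w$ with $(a,w)\in A$ and $(w,b)\in B$. So these inclusions are exactly (S2) and (S3). The initial partition and the event splits ensure (S1). The partition is therefore stable, and so it refines $c_t$.

Conversely, we show by induction over the splits that each class formed so far is a union of classes of $c_t$. The initial data and the event functions are visible by (S1). Transposes of visible sets are visible by (S2). A link class from any earlier moment is contained in the present $E$, so the products we split by are visible by (S3). The two partitions therefore coincide.

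**Statement 2:** The time and space bounds hold.

Let $T(S)$ count the triples $(a,w,b)$ with $(a,w)\in E$ such that $(a,w)\in S$ or $(w,b)\in S$. Since $E$ contains the diagonal, $|S|\le T(S)$. We first show that $S$ can be processed in time $O(T(S)\log n)$.

Before any split, copy $S$ and group it by rows and by columns. Then build two lists, recording the current name of each entry.

- The first contains all $(a,w)\in E$ for which row $w$ of $S$ is nonempty.
- The second is built only if $S$ is a link class. It contains all $(w,b)\in V^2$ for which column $w$ of $S$ is nonempty.

Each list has at most $\min\{n^2,T(S)\}$ entries. Sort both by name. The block of the first list with name $A$, together with the rows of $S$, enumerates the triples that contribute to $AS$. Accumulate them in a scratch table, call Split on the nonzero cells, and clear those cells. Use the second list in the same way for the products $SB$. Each triple is enumerated at most twice, which gives the claimed time. Only one product is stored at a time, so the space is $O(n^2)$.

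Next, fix a pair and suppose a set $S$ containing it has just been removed from $Q$. Its class can return to $Q$ in two ways. The pair may enter $E$, which happens at most once. Otherwise, its class is enqueued as a part of some class $C\subseteq S$, other than the skipped largest part, and so has size at most $|S|/2$. Each pair therefore belongs to at most $2+\log_2(n^2)$ processed sets.

At the end of the stream there are $n(n+2m_0)$ triples with $(a,w)\in E$. Each is counted in $T(S)$ for $O(\log n)$ processed sets $S$. All calls of Process thus take time $O(n(n+m_0)\log^2n)$ in total. The initial partition takes $O(n^2\log n)$. A timestamp has at most $n^2$ events, so the event splits take $O(m\log n)$ in total.

For the dense coloring, run the same algorithm with $E=V^2$ from the start. There are then $n^3$ triples. ∎

## Appendix B: Additional related works

**Expressive models for temporal graphs.** Apart from PINT, the closest model is HopeDGN [4], which applies pair refinement to interaction histories for a fixed number of layers. SPRINT maintains the fixed point of such a refinement and passes messages over it relative to the query. The tests of order $k\ge3$ in [4] color $n^k$ tuples, and we do not claim to subsume them.

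RTRGN [5] marks repeated nodes along its recursion and produces node embeddings. No model that scores an event from two equivariant node embeddings separates the events in Appendix A.2, because an automorphism exchanges $D^+$ and $D^-$. Such models therefore subsume neither PINT nor SPRINT. We do not claim that SPRINT subsumes RTRGN.

TPNet [6] describes several relative features through weighted walk matrices and compresses them by random projection. Temporal motif counts serve as link features in [15]. Weisfeiler–Leman characterizations of other forms of temporal message passing appear in [13, 14].

**Tools from static graphs.** Marking the endpoints of a query is the labeling trick [16]. Localized folklore refinement is studied in [7] and, for link prediction, in [17]. Skipping a largest part is due to Hopcroft [8]. It was applied to higher-dimensional WL by Immerman and Lander [9], and to canonical color names by Berkholz, Bonsma and Grohe [10]. Proposition 4 adapts these ideas to a growing neighborhood relation while keeping the space quadratic.

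The parity graphs and the argument of Lemma A4 follow [11]. The graphs in Appendix A.2 use the standard description of two-fold covers by signed matrices [12], and crowns use the familiar pair of a hexagon and two triangles.
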